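\documentclass[12pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[center,sc]{titlesec}

\newtheorem{theorem}{\textsc{Theorem}}
\newtheorem{lemma}{\textsc{Lemma}}
\newtheorem{corollary}{\textsc{Corollary}}
\newtheorem{definition}{\textsc{Definition}}
\theoremstyle{definition}
\newtheorem{example}{\textsc{Example}}
\newtheorem{remark}{\textsc{Remark}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\e}{\bm{e}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\claim}[1]{\par\medskip\noindent\textsc{Claim #1}:}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{Step #1.}}

\begin{document}

\title{\textsc{Ramification, Circulations\\ and Random Dictatorship Domains}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A domain of strict preferences over finitely many alternatives is a random dictatorship domain if, for any number of voters, all its unanimous and strategy-proof random social choice functions are random dictatorships. We show that three voters decide this property on every domain. Two voters decide it whenever some alternative is first in one admissible preference and last in another, hence on every minimally rich domain, but they do not decide it in general. Under the same first-and-last assumption, we characterize random dictatorship domains by means of circulations on a graph of two-voter profiles. The question is as general as linear feasibility: for every $0$--$1$ matrix $B$ without zero rows or columns, we construct a minimally rich, diverse, connected and dictatorial domain that is a random dictatorship domain exactly when $Bz=\mathbf{1}$ has no nonnegative solution.
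\end{abstract}

\section{Introduction}

This paper has three aims. The first is to find how many voters must be examined in order to know whether the random dictatorship theorem holds on a given preference domain. The second is to characterize the domains on which it holds. The third is to measure how complicated any such characterization has to be. Throughout, there are finitely many alternatives and all voters draw strict preferences from a common domain.

Gibbard (1977) showed that on the complete domain, a unanimous and strategy-proof random social choice function (RSCF) draws a voter with fixed probabilities and selects her peak. A designer who knows something about preferences would like to know whether that knowledge allows anything else. Chatterji, Roy, Sadhukhan, Sen and Zeng (2022) settle this for \emph{regular} domains, those that satisfy minimal richness, diversity and no-restoration. Such domains are hybrid: single-peaked at two extremes, with a middle interval on which single-peakedness is not required. By their description of the rules, random dictatorship is unavoidable exactly when the middle interval contains all alternatives.

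One step of their proof points to a gap in the general theory. Random dictatorship results are usually established for two voters and then carried to larger societies by the Ramification Theorem of Chatterji, Sen and Zeng (2014). To pass from two voters to three, that theorem needs a condition beyond minimal richness. The condition could not be checked for hybrid domains, and a separate argument was required. Can a third voter really open up a possibility that two voters do not have?

Theorem \ref{thm:ram} answers this question. She cannot if some alternative is first in one admissible preference and last in another. Either minimal richness or diversity guarantees this, so the extra condition of the Ramification Theorem is superfluous. On a general domain, however, she can: we exhibit a domain on which every two-voter rule is a random dictatorship and some three-voter rule is not. A fourth voter never opens up such a possibility, on any domain.

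Theorem \ref{thm:char} turns the two-voter reduction into a characterization, for all domains with the first-and-last property. We form a labelled directed graph whose vertices are the two-voter profiles with distinct peaks. Random dictatorship is unavoidable if and only if this graph is strongly connected and carries a circulation that absorbs every potential compromise. No connectedness of the domain is assumed, and rules need not be tops-only.

The circulation is the solution of a linear system, whereas the conditions familiar in this literature are combinatorial. Theorem \ref{thm:univ} shows that linear systems are intrinsic to the problem. Keep minimal richness and diversity, and weaken no-restoration to connectedness. Then deciding whether a domain is a random dictatorship domain includes deciding the feasibility of an arbitrary system $Bz=\mathbf 1$, $z\geq 0$, with a $0$--$1$ matrix $B$. This remains so among domains on which every unanimous and strategy-proof \emph{deterministic} rule is a dictatorship.

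After a discussion of earlier work, Section \ref{sec:model} gives the definitions. Sections \ref{sec:ram}, \ref{sec:char} and \ref{sec:univ} present the three theorems, and Section \ref{sec:concl} concludes. The proofs are in the Appendix.

\subsection{Relationship with the Literature}

Reductions to two voters go back to Kalai and Muller (1977). For unanimous and strategy-proof deterministic rules on minimally rich domains, the reduction is in Aswal, Chatterji and Sen (2003). Sen (2011) proves Gibbard's random dictatorship theorem by induction on the number of voters.

The closest paper is Chatterji, Sen and Zeng (2014). They show that a dictatorial domain need not be a random dictatorship domain, give sufficient conditions for random dictatorship, and prove the Ramification Theorem. Their Propositions 5 and 6 already carry the conclusion from three voters to any larger number on minimally rich domains. Their additional condition (Definition 18) enters in Proposition 4, the step from two voters to three. We borrow their plan of first treating profiles at which two voters agree, the devices of merging voters and of fixing one voter's report, and the idea of building rules by slightly modifying a random dictatorship. What is new in Theorem \ref{thm:ram} is the step from two to three without their condition, the three-voter reduction without minimal richness, and the counterexample.

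Exact results are known for structured classes of domains. Besides Chatterji et al.\ (2022), see Peters, Roy and Sadhukhan (2021) for single-peaked preferences on graphs, and Chatterji and Zeng (2023) for deterministic rules on unidimensional domains. Farace (2026) describes all strategy-proof RSCFs on isometric domains, and shows that there the deterministic dictatorship theorem implies random dictatorship for unanimous rules. By Theorem \ref{thm:univ}, no comparable link between dictatorial and random dictatorship domains holds under connectedness alone. Treating strategy-proof RSCFs as points of a polytope is standard (see Pycia and \"Unver, 2015), and the duality behind Theorem \ref{thm:char} is Farkas' lemma.

\section{The Basic Model}\label{sec:model}

There is a finite set $A$ of $m\geq 3$ alternatives and a set $N=\{1,\dots,n\}$ of $n\geq 2$ voters. A preference is a linear order on $A$, and a \textbf{domain} $\D$ is a nonempty set of preferences. The peak of a preference $P$ is $r_1(P)$, and $\D^a=\{P\in\D: r_1(P)=a\}$. We write $(a\,b\,\cdots)$ for a preference with $a$ first and $b$ second. An \textbf{upper contour set} of $P$ consists of its $k$ best alternatives, for some $k\geq 1$. For $\lambda\in\mathbb R^A$ and $U\subseteq A$, put $\lambda(U)=\sum_{x\in U}\lambda_x$. The set of lotteries is $\Delta(A)$, and $\e_a$ is the lottery concentrated on $a$.

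\begin{definition}
An RSCF $\varphi:\D^n\to\Delta(A)$ is \textbf{unanimous} if it selects $\e_a$ whenever all peaks equal $a$. It is \textbf{strategy-proof} if
$\varphi(P_i,P_{-i})(U)\geq\varphi(P_i',P_{-i})(U)$
for all $i$, $P_i$, $P_i'$, $P_{-i}$ and all upper contour sets $U$ of $P_i$. An RSCF with both properties is called a \textbf{rule}.
\end{definition}

A \textbf{random dictatorship} is a rule $\varphi(P)=\sum_i\varepsilon_i\e_{r_1(P_i)}$ with fixed weights $\varepsilon_i\geq 0$ that sum to one. It is a \textbf{dictatorship} if one of the weights is $1$.

\begin{definition}
A domain is \textbf{random dictatorial for $n$ voters} if each of its $n$-voter rules is a random dictatorship. It is a \textbf{random dictatorship domain} if this holds for all $n\geq 2$. It is \textbf{dictatorial} if, for all $n\geq 2$, each rule that selects only degenerate lotteries is a dictatorship.
\end{definition}

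A domain is \textbf{minimally rich} if every alternative is the peak of some preference in it, and \textbf{diverse} if it contains two completely reversed preferences. It is \textbf{connected} if any two of its preferences are joined by a sequence in the domain in which each step swaps two consecutively ranked alternatives. No-restoration (Sato, 2013) asks in addition that, for any given pair of alternatives, the sequence can be chosen to swap that pair at most once.

\begin{definition}
A domain has the \textbf{first-and-last property} if some alternative is ranked first by one of its preferences and last by another.
\end{definition}

Every minimally rich domain and every diverse domain has this property.

\section{Ramification and its Limits}\label{sec:ram}

We begin with the number of voters that have to be examined.

\begin{theorem}\label{thm:ram}
The following three statements hold.
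\begin{itemize}
\item[\rm(i)] Any domain that is random dictatorial for three voters is a random dictatorship domain.
\item[\rm(ii)] Any domain that has the first-and-last property and is random dictatorial for two voters is a random dictatorship domain.
\item[\rm(iii)] There is a domain of 24 preferences that is random dictatorial for two voters but not for three.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:ram}. Its logic is as follows. Suppose that all two-voter rules are random dictatorships. In a three-voter rule, each voter $i$ then has a weight $\varepsilon_i$ against the other two when they agree. Everything turns out to depend on whether these weights sum to one.

Fix the report of voter 3, with peak $r$, and subtract $\varepsilon_3\e_r$ from the outcome. If no probability becomes negative, what remains is proportional to a two-voter rule, and the weights do sum to one. The danger is that $r$ receives less than $\varepsilon_3$ when voters 1 and 2 disagree. This cannot happen if some preference ranks $r$ last, because strategy-proofness makes the probability of $r$ smallest when voters 1 and 2 both report that preference, and then they agree.

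In the domain of statement (iii), no peak is ever ranked last. Any attempt to compromise gives two particular voters incompatible claims on the outcome. With two voters the claims cannot be met. With three, they are met by taking probability from the third voter's peak.

\section{Conflict Graphs and a Characterization}\label{sec:char}

A \textbf{conflict} is a profile $\pi=(P,Q)\in\D^2$ with distinct peaks $p$ and $q$. A \textbf{compromise} of $\pi$ is an alternative $x\notin\{p,q\}$ with $x\,P\,q$ and $x\,Q\,p$.

\begin{definition}
The \textbf{conflict graph} $\Gamma(\D)$ has the conflicts as vertices, and two kinds of arcs, each labelled by a set of alternatives:
\begin{itemize}
\item[\rm(i)] an arc from $(P,Q)$ to $(P',Q)$ with label $U$, for each upper contour set $U$ of $P$ that contains $r_1(P')$ but not $r_1(Q)$;
\item[\rm(ii)] an arc from $(P,Q')$ to $(P,Q)$ with label $A\setminus V$, for each upper contour set $V$ of $Q$ that contains $r_1(Q')$ but not $r_1(P)$.
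\end{itemize}
\end{definition}

An arc records that the probability of its label cannot increase along it. The arcs come from incentive constraints that a random dictatorship meets with equality.

\begin{definition}
A \textbf{circulation} assigns nonnegative weights to the arcs so that at each conflict the entering and leaving arcs have the same total weight. It is \textbf{absorbing} if, for every conflict $\pi$ and every compromise $x$ of $\pi$, the arcs entering $\pi$ whose labels contain $x$ have strictly greater total weight than the arcs leaving $\pi$ whose labels contain $x$.
\end{definition}

\begin{theorem}\label{thm:char}
Let $\D$ have the first-and-last property; for instance, let it be minimally rich. Then $\D$ is a random dictatorship domain if and only if $\Gamma(\D)$ is strongly connected and has an absorbing circulation.
\end{theorem}

Appendix \ref{app:char} contains the proof. The two conditions exclude two different ways of leaving random dictatorship. An absorbing circulation prevents a rule from giving probability to anything but the peaks. Strong connectedness then prevents the voters' weights from varying with the profile.

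\begin{example}
Suppose that for all distinct $p$ and $q$ the domain contains a preference $P_{pq}=(p\,q\,\cdots)$. Given a conflict $(P,Q)$ with peaks $p$ and $q$ that has a compromise, consider the cycle
\[
(P,Q)\xrightarrow{\{p\}}(P_{pq},Q)\xrightarrow{A\setminus\{q\}}(P_{pq},P_{qp})\xrightarrow{\{p\}}(P,P_{qp})\xrightarrow{A\setminus\{q\}}(P,Q).
\]
The three intermediate conflicts have no compromises. Every compromise of $(P,Q)$ is in the entering label and not in the leaving one. The sum of these cycles is therefore an absorbing circulation. Conflicts with the same ordered pair of peaks can reach one another, and either peak can be changed to a third alternative, so the graph is strongly connected. This recovers Gibbard's theorem.
\end{example}

\section{Connected Domains and Linear Systems}\label{sec:univ}

In the example each compromise is absorbed by a short cycle of its own. In general, a cycle that absorbs one compromise may release others, and the weights have to be balanced across the whole graph. Our last theorem shows how far this goes.

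\begin{theorem}\label{thm:univ}
Let $B$ be a $0$--$1$ matrix with no zero row or column. There is a domain $\D_B$, of size polynomial in the size of $B$, such that
\begin{itemize}
\item[\rm(i)] $\D_B$ is minimally rich, diverse, connected and dictatorial, and
\item[\rm(ii)] $\D_B$ is a random dictatorship domain if and only if the system $Bz=\mathbf 1$, $z\geq 0$ has no solution.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:univ}. The domain has a status quo $s$ and one alternative $x_j$ for each column of $B$. Every two-voter rule turns out to give fixed weights to the two peaks and to spread the remainder over $s$ and the alternatives that both voters prefer to $s$. If there is a remainder, incentives force two opposed camps to give a fixed fraction $z_j$ of it to $x_j$. For each row of $B$, one profile prevents the corresponding fractions from summing to more than one, and another prevents them from summing to less.

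\begin{remark}
The form $Bz=\mathbf 1$ entails no real loss. For variables in $[0,1]$, the pair $z+t=1$, $z'+t=1$ expresses $z=z'$, and the pair $z+z'+t=1$, $z''+t=1$ expresses $z+z'=z''$. Integer coefficients are obtained by repeated doubling and addition, and small constants by halving. After rescaling, any rational linear feasibility problem can thus be written in this form. Reductions of this kind go back to Itai (1978).
\end{remark}

\begin{corollary}\label{cor}
Given any domain as a list of preferences, one can decide in polynomial time whether it is a random dictatorship domain. The problem is P-complete, even for domains that are minimally rich, diverse, connected and dictatorial.
\end{corollary}

\section{Conclusion}\label{sec:concl}

On a finite domain of strict preferences, whether random dictatorship can be escaped is decided by three voters. Under the first-and-last property it is decided by two, and the conflict graph gives the answer. Within the class of minimally rich and diverse domains, no-restoration is what keeps this answer simple. With connectedness in its place, random rules can encode arbitrary linear systems even though all deterministic rules are dictatorships. We have not described all rules on the domains where an escape exists, nor have we treated indifferences.

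\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:ram}}\label{app:ram}

A domain whose preferences all have the same peak admits only the constant rule, so we assume that there are at least two peaks. Step 1 replaces rules by perturbations of a random dictatorship. Step 2 shows that it suffices to control profiles at which two voters agree. Step 3 proves statements (i) and (ii), and Step 4 proves statement (iii).

\step{1} A map $\psi:\D^n\to\mathbb R^A$ is \textbf{weakly truthful} if
\begin{equation}\label{eq:W}
\psi(P_i,P_{-i})(U)\geq\psi(P_i',P_{-i})(U)
\end{equation}
whenever $U$ is an upper contour set of $P_i$ that contains $r_1(P_i')$. Adding a constant vector, or any real multiple of $\e_{r_1(P_j)}$, preserves this property. A weakly truthful map $\psi$ is a \textbf{perturbation} if
\begin{itemize}
\item $\psi(P)(A)=0$ for all $P$, and $\psi(P)=0$ whenever all peaks coincide, and
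\item $\psi_x(P)\geq 0$ whenever $x$ is nobody's peak at $P$.
\end{itemize}
A perturbation is \textbf{trivial} if it equals $\sum_ic_i\e_{r_1(P_i)}$ for constants $c_i$.

\begin{lemma}\label{lem:pert}
A domain is random dictatorial for $n$ voters if and only if all its $n$-voter perturbations are trivial.
\end{lemma}

\begin{proof}
Let $\rho$ be the random dictatorship with equal weights. If $\varphi$ is a rule, then $\varphi-\rho$ is a perturbation. If it is trivial, then $\varphi=\sum_i\varepsilon_i\e_{r_1(P_i)}$, and a profile at which nobody shares voter $i$'s peak shows that $\varepsilon_i\geq0$.

Conversely, let $\psi$ be a perturbation. For small $t>0$, the map $\rho+t\psi$ is a unanimous RSCF. An incentive constraint in which $U$ contains the misreported peak holds by \eqref{eq:W}. Every other incentive constraint has slack $1/n$ under $\rho$, and so holds for small $t$. Thus $\rho+t\psi$ is a rule. If it is a random dictatorship, $\psi$ is trivial.
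\end{proof}

\begin{lemma}\label{lem:supp}
At a conflict, a two-voter perturbation or rule vanishes outside the two peaks and the compromises.
\end{lemma}

\begin{proof}
It suffices to treat a perturbation $\psi$. Let $U$ be the smallest upper contour set of $P$ that contains $r_1(Q)$. Then $\psi(P,Q)(U)\geq\psi(Q,Q)(U)=0$. The entries outside $U$ are nonnegative and all entries sum to zero, so the entries outside $U$ vanish. The same argument applies to $Q$.
\end{proof}

\step{2} The next lemma corresponds to Proposition 6 of Chatterji, Sen and Zeng (2014), but needs no richness.

\begin{lemma}\label{lem:vanish}
Let $\D$ be random dictatorial for two voters, and let $n\geq3$. If an $n$-voter perturbation $\psi$ vanishes whenever two voters report the same preference, then $\psi=0$.
\end{lemma}

\begin{proof}
Write $t_i=r_1(P_i)$.

\claim{1} Let $U$ be an upper contour set of some $L\in\D$, and let $t_i,t_j\in U$ with $i\neq j$. Then $\psi(P)(U)\leq0$, with equality if $L=P_i$.

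\medskip
By \eqref{eq:W}, changing the reports of $i$ and $j$ to $L$, one at a time, weakly raises the value on $U$. The final value is zero. If $L=P_i$, comparison with the report $P_j$ gives the reverse inequality.

\claim{2} If $\psi(P)\neq0$, the peaks are distinct and there is a unique voter $k$, the \emph{donor}, such that $\psi(P)=\sum_xc_x(\e_x-\e_{t_k})$, where $c_x>0$ and $x$ ranges over a nonempty set of non-peaks. Each voter $i\neq k$ ranks all these $x$ above $t_k$, and ranks $t_k$ best among the other voters' peaks.

\medskip
If $t_i=t_j$ with $i\neq j$, Claim 1 applies to all upper contour sets of $P_i$ and gives $\psi(P)=0$. So the peaks are distinct. Let $s_i$ be voter $i$'s best alternative among the other voters' peaks. By Claim 1, $\psi(P)$ sums to zero on every upper contour set of $P_i$ containing $s_i$. It therefore vanishes at every alternative that $P_i$ ranks below $s_i$. Some entry is negative, necessarily at a peak $t_k$. Hence $s_i=t_k$ for all $i\neq k$. For $l\neq k$, a voter $i\notin\{k,l\}$ ranks $t_l$ below $s_i$, so the entry at $t_l$ is zero. The claim follows.

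\medskip
Suppose now that $\psi(P^*)\neq0$, say with donor 1. Fix voters $3,\dots,n$ at their reports in $P^*$. Define $\chi(P_1,P_2)$ to be $\psi(P)$ if this is nonzero with donor 1, and $0$ otherwise. We show that $\chi$ is weakly truthful. It is then a two-voter perturbation that is positive at a non-peak, contradicting Lemma \ref{lem:pert}. Let $P$ and $P'$ differ only in the report of $i\in\{1,2\}$, and let $U$ be an upper contour set of $P_i$ containing $r_1(P_i')$.

Let $i=1$. Since $U$ contains both peaks of voter 1, $\chi(P)(U)\leq0$ and $\chi(P')(U)\leq0$. We may assume $\chi(P)(U)<0$. By Claim 1, $U$ contains no other voter's peak. As $\psi(P')(U)\leq\psi(P)(U)<0$, the peak of the donor at $P'$ lies in $U$, so that donor is 1. Thus $\chi=\psi$ at both profiles, and \eqref{eq:W} holds.

Let $i=2$. Claim 2 gives $\chi(P)(U)\geq0$, so we may assume $\chi(P')(U)>0$. Then the donor at $P'$ is 1 and $t_1\notin U$. Let $U'\supseteq U$ be the set of alternatives that $P_2$ ranks above $t_1$. We have $\psi(P')(U')>0$, so by Claim 1, $U'$ contains none of $t_3,\dots,t_n$. Hence $t_1$ is the best of the other voters' peaks according to $P_2$. Moreover $\psi(P)(U)\geq\psi(P')(U)>0$, so $P$ has a donor, who is not voter 2 because $t_2\in U$. By Claim 2 the donor is 1. Again $\chi=\psi$ at both profiles.
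\end{proof}

\step{3} Under the hypothesis of (i), $\D$ is random dictatorial for two voters, as one sees by adding a voter whose report is ignored. Under that of (ii), this is assumed.

Given a rule $\varphi$ and a partition of $N$, let all voters in a block report the same preference. This \emph{merged} map is a rule, since the reports in a block can be changed one at a time. For $\emptyset\neq S\subsetneq N$, let $v(S)$ be the weight of $S$ in the random dictatorship obtained from the partition $\{S,N\setminus S\}$.

\begin{lemma}\label{lem:add}
Under the hypothesis of either (i) or (ii), every three-voter rule satisfies $v(\{1\})+v(\{2\})+v(\{3\})=1$.
\end{lemma}

\begin{proof}
In case (i) this is immediate. In case (ii), let $r$ be first in $R\in\D$ and last in $L\in\D$, and put $\varepsilon=v(\{3\})$. For $P,Q\in\D$ with peaks $p,q$, define
\[
\chi(P,Q)=\varphi(P,Q,R)-\varepsilon\e_r-(1-\varepsilon)\e_p .
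\]
This map is weakly truthful and its entries sum to zero. Since $A\setminus\{r\}$ is an upper contour set of $L$,
\[
\varphi_r(P,Q,R)\geq\varphi_r(L,Q,R)\geq\varphi_r(L,L,R)=\varepsilon .
\]
So every entry of $\chi(P,Q)$ other than the one at $p$ is nonnegative. If $p=q$, strategy-proofness gives $\varphi_p(P,Q,R)=\varphi_p(P,P,R)$. Then $\chi_p(P,Q)=0$, and so $\chi(P,Q)=0$. Hence $\chi$ is a perturbation, and by Lemma \ref{lem:pert} there is a constant $c$ with
\[
\varphi(P,Q,R)=(1-\varepsilon-c)\e_p+c\,\e_q+\varepsilon\e_r .
\]
Taking $(P,Q)=(L,R)$ gives $v(\{1\})=1-\varepsilon-c$. Taking $(P,Q)=(R,L)$ gives $v(\{2\})=c$.
\end{proof}

We prove (i) and (ii) by induction on $n\geq3$. Let $\varphi$ be an $n$-voter rule. Lemma \ref{lem:add}, applied to partitions into three blocks, and the identity $v(N\setminus S)=1-v(S)$ show that $v$ is additive. Thus $v(S)=\sum_{i\in S}\varepsilon_i$, where $\varepsilon_i=v(\{i\})$ and $\sum_i\varepsilon_i=1$. By the induction hypothesis, merging any two voters gives a random dictatorship, and the weight of each of its blocks $S$ must be $v(S)$. Therefore the perturbation $\varphi-\sum_i\varepsilon_i\e_{r_1(P_i)}$ vanishes whenever two voters report the same preference. By Lemma \ref{lem:vanish} it is zero.

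\step{4} We construct the domain of statement (iii). It has three peaks, and $p,q,r$ denote them in any order. Each preference $P$ ranks its peak first, then a set $\alpha(P)$ of non-peaks that it \emph{likes}, then the two other peaks, and finally the remaining alternatives in any order. For each ordered pair $(p,q)$ and each $k\in\{1,2\}$ there are two preferences:
\[
O^k_{pq}=\big(p\ \ \alpha(O^k_{pq})\ \ q\ \ r\ \cdots\big),\qquad
S^k_{pq}=\big(p\ \ \alpha(S^k_{pq})\ \ r\ \ q\ \cdots\big).
\]
Call $S^k_{pq}$ and $S^k_{qp}$ \emph{partners}. A \emph{triple} is a set of three preferences with distinct peaks. It is \emph{special} if it contains two partners. The non-peaks are attached to triples as follows.
\begin{itemize}
\item A non-special triple $\tau$ has one alternative $x_\tau$. It is liked by the members of $\tau$, by $O^{3-k}_{qp}$ whenever $O^k_{pq}\in\tau$, and by $S^k_{pq}$ whenever $O^k_{pq},S^k_{qp}\in\tau$.
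\item A special triple $\tau=\{S,S',R\}$, with partners $S$ and $S'$, has two alternatives $x_{\tau,S}$ and $x_{\tau,S'}$. Both are liked by the members of $\tau$. If $R=O^k_{rp}$, then $O^1_{pr}$ likes one of the two and $O^2_{pr}$ likes the other.
\end{itemize}
No other preference likes these alternatives. A liked alternative is \emph{own} for $P$ if its triple contains $P$, and \emph{foreign} otherwise. For $S=S^k_{pq}$ with partner $S'$, the \emph{low} alternatives are
\[
\Lambda(S)=\{x_\tau: S,O^k_{qp}\in\tau\}\cup\{x_{\tau,S'}: S,S'\in\tau\}.
\]
The preferences $O^k_{pq}$ have no low alternatives. Within $\alpha(P)$, the own alternatives that are not low come first, then the foreign ones, and then the low ones. The order within each group is arbitrary.

We record four facts, with $S=S^k_{pq}$ and $S'=S^k_{qp}$.
\begin{itemize}
\item[(F1)] Every alternative liked by $O^k_{qp}$ is liked by $O^1_{pq}$ or $O^2_{pq}$.
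\item[(F2)] $\alpha(S)\cap\alpha(O^k_{qp})=\{x_\tau:S,O^k_{qp}\in\tau\}\subseteq\Lambda(S)$.
\item[(F3)] $\alpha(S)\cap\alpha(S')$ is the disjoint union of $\Lambda(S)$ and $\Lambda(S')$.
\item[(F4)] If $S,S'\in\tau$, no other preference with peak $p$ or $q$ likes both alternatives of $\tau$.
\end{itemize}
Indeed, if $O^k_{qp}$ likes an alternative of $\tau$, then $\tau$ contains $O^k_{qp}$, or contains $O^{3-k}_{pq}$, or is special and contains $O^k_{pq}$. Also, $S$ likes an alternative of $\tau$ exactly when $S\in\tau$ or $O^k_{pq},S'\in\tau$, and in the latter case $\tau$ is not special. Since a triple has one member with each peak, (F1)--(F3) follow. Fact (F4) holds by construction.

\claim{1} The domain is random dictatorial for two voters.

\medskip
Let $f$ be a two-voter rule, and consider profiles in $\D^p\times\D^q$. By strategy-proofness, $f_p(P,Q)=a(Q)$ depends only on $Q$, and $f_q(P,Q)=b(P)$ only on $P$. Clearly $a(Q)+b(P)\leq1$.

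Fix $k$, and let $O=O^k_{pq}$ and $O'=O^k_{qp}$. The sets
\[
U=\{p\}\cup\big(\alpha(S)\setminus\Lambda(S)\big),\qquad V=\{q\}\cup\big(\alpha(S')\setminus\Lambda(S')\big)
\]
are upper contour sets of $S$ and $S'$, and are disjoint by (F3). The compromises of $(O,S')$ form the set $\alpha(O)\cap\alpha(S')$, which lies in $\Lambda(S')\subseteq U$ by (F2) and (F3). Lemma \ref{lem:supp} and strategy-proofness give
\[
f(S,S')(U)\geq f(O,S')(U)=1-b(O).
\]
In the same way $f(S,S')(V)\geq1-a(O')$. Hence $a(O')+b(O)\geq1$. It follows that, for both values of $k$, $a(O^k_{qp})=\max a$ and $b(O^k_{pq})=\max b$, and that these maxima sum to one. In particular $f(O^j_{pq},O^k_{qp})$ is supported on $\{p,q\}$ for all $j$ and $k$.

Now take any $P\in\D^p$ and any compromise $x$ of $(P,O')$. Then $O'$ likes $x$, so by (F1) some $O^j_{pq}$ likes it too. With $W=\{p\}\cup\alpha(O^j_{pq})$,
\[
a(O')=f(O^j_{pq},O')(W)\geq f(P,O')(W)\geq a(O')+f_x(P,O').
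\]
So $f_x(P,O')=0$ for all such $x$, and $b(P)=1-a(O')=\max b$. Symmetrically, $a$ is constant. Thus $f=w(p,q)\e_p+(1-w(p,q))\e_q$ on $\D^p\times\D^q$, for a number $w(p,q)$.

As $S^k_{pq}$ ranks $r$ above $q$, strategy-proofness for voter 1 gives $w(p,q)\geq w(r,q)$. Interchanging $p$ and $r$ gives equality. For voter 2 we likewise get $w(p,q)=w(p,r)$. So $w$ is constant and $f$ is a random dictatorship.

\claim{2} The domain is not random dictatorial for three voters.

\medskip
Define a symmetric map $\nu$ on $\D^3$. If two peaks equal $p$, let $\nu=\e_p$. Otherwise the reports form a triple $\tau$. Let $\nu=\e_{x_\tau}$ if $\tau$ is not special, and let
\[
\nu=\e_{x_{\tau,S}}+\e_{x_{\tau,S'}}-\e_{r_1(R)}
\]
if $\tau=\{S,S',R\}$ is special. We show that $\nu$ is weakly truthful. Then $\nu-\e_{r_1(P_1)}$ is a nontrivial perturbation, and Lemma \ref{lem:pert} proves the claim.

Let $P$ be a voter's true preference, $P'\neq P$ her report, and $U$ an upper contour set of $P$ containing $r_1(P')$. Let $Q$ and $R$ be the other two reports. If these have the same peak, her report does not matter. So let their peaks be $q\neq r$.

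\emph{Case 1: $U$ contains $q$ or $r$.} We first check that $\nu(P,Q,R)(U)=1$. This is clear if $r_1(P)\in\{q,r\}$. Otherwise $U$ contains $\alpha(P)$ and the two best peaks according to $P$. If the triple is special, the subtracted peak is one of these two, because partners rank it above each other's peaks. So the value is again $1$.

Suppose that $\nu(P',Q,R)(U)>1$. Then $\{P',Q,R\}$ is special, and $U$ contains both its alternatives but not the subtracted peak. As $U$ contains two peaks, $P$ ranks the subtracted one below the other two. So $P$ likes both alternatives and has the peak of one of the partners, but is not one of them. This contradicts (F4).

\emph{Case 2: $U$ contains neither $q$ nor $r$.} Then $P$ and $P'$ have the third peak $p$, and $U\subseteq\{p\}\cup\alpha(P)$. Let $\tau=\{P,Q,R\}$ and $\tau'=\{P',Q,R\}$. Any alternative of $\tau'$ that lies in $U$ is foreign for $P$. If there is one, $U$ contains all own alternatives of $P$ that are not low.

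If $Q$ and $R$ are partners, both triples are special with subtracted peak $p$, and neither alternative of $\tau$ is low for $P$. This gives \eqref{eq:W}.

Otherwise $\nu(\tau)(U)\geq0$, and $\nu(\tau')(U)\leq1$ by (F4). So \eqref{eq:W} holds if $\tau$ has an alternative that is not low for $P$. The remaining possibility, up to exchanging $q$ and $r$, is $P=S^k_{pq}$ and $Q=O^k_{qp}$. Then $Q$ likes the alternatives of $\tau'$, so by (F2) $P$ does not, and $\nu(\tau')(U)=0$. This proves the claim and the theorem. \hfill$\square$

\section{Proof of Theorem \ref{thm:char}}\label{app:char}

By Theorem \ref{thm:ram}(ii) and Lemma \ref{lem:pert}, $\D$ is a random dictatorship domain if and only if all two-voter perturbations are trivial. By Lemma \ref{lem:supp}, the value of a perturbation at a conflict $\pi$ with peaks $p$ and $q$ can be written uniquely as
\begin{equation}\label{eq:form}
\psi(\pi)=a(\pi)(\e_p-\e_q)+\sum_{x}c_x(\pi)(\e_x-\e_q),
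\end{equation}
where $x$ ranges over the compromises of $\pi$, $a(\pi)\in\mathbb R$ and $c_x(\pi)\geq0$. Set $c_x(\pi)=0$ for all other $x$. At both ends of an arc, the label contains the peak of voter 1 and not that of voter 2. So for an arc from $\pi$ to $\pi'$ with label $E$, condition \eqref{eq:W} reads
\begin{equation}\label{eq:arc}
a(\pi)+\sum_{x\in E}c_x(\pi)-a(\pi')-\sum_{x\in E}c_x(\pi')\geq0 .
\end{equation}

Conversely, take $a$ and $c\geq0$ that satisfy \eqref{eq:arc} on all arcs. Define $\psi$ by \eqref{eq:form} at conflicts and as zero elsewhere. The only instances of \eqref{eq:W} that do not come from arcs are those in which $U$ contains the other voter's peak. In such an instance the left side is zero, because $U$ contains the support of $\psi$ at the truthful profile. The right side is at most zero, because $U$ contains both peaks. So $\psi$ is a perturbation.

Hence $\D$ is a random dictatorship domain if and only if every solution of \eqref{eq:arc} with $c\geq0$ has $c=0$ and $a$ constant. The solutions with $c=0$ are the functions $a$ that do not increase along arcs. They are all constant exactly when $\Gamma(\D)$ is strongly connected.

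All solutions have $c=0$ exactly when the system implies $-\sum_{\pi,x}c_x(\pi)\geq0$. By Farkas' lemma, this holds exactly when that linear form is a nonnegative combination of the left sides of \eqref{eq:arc} and of the variables $c_x(\pi)$. Comparing coefficients of $a(\pi)$, the multipliers of the arcs must form a circulation. Comparing coefficients of $c_x(\pi)$, the entering weight with $x$ in the label must exceed the leaving weight with $x$ in the label by at least $1$. Up to scaling, these are the absorbing circulations. \hfill$\square$

\section{Proof of Theorem \ref{thm:univ} and Corollary \ref{cor}}\label{app:univ}

Step 1 constructs the domain. Step 2 turns a solution into a rule. Step 3 finds the form of all two-voter rules, and Step 4 recovers a solution from any that is not a random dictatorship. Step 5 shows that the domain is dictatorial.

\step{1} Number the columns $1,\dots,h$. After deleting repeated rows, identify each row with the set $C$ of columns in which it has a $1$. The alternatives are $s,v,d,a,a',b,b'$, two alternatives $x_j,u_j$ for each column, and two alternatives $w_C,w_C'$ for each row. Put $X=\{x_1,\dots,x_h\}$, and let $W$ be a listing of all the $w_C$ and $w_C'$.

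A preference $P$ \emph{accepts} the alternatives that it ranks above $s$. They form the set $\Acc(P)$, and in order they form its \emph{list}. Consider the following lists.
\begin{itemize}
\item[(L1)] For each $j$: $(a\,a'\,x_j)$ and $(b\,b'\,x_j)$.
\item[(L2)] For each row $C=\{j_1,\dots,j_k\}$:
\[
(a\,a'\,x_{j_1}\cdots x_{j_k}\,w_C\,w_C'),\qquad (b\,b'\,x_{j_k}\cdots x_{j_1}\,w_C'\,w_C),
\]
and $(b\,b'\,x_{j_l}\cdots x_{j_1})$ for $1\leq l<k$.
\item[(L3)] For each $j$: $(a'\,x_j\,b')$.
\item[(L4)] $(v\,a)$, $(v\,b)$, $(v\,d)$, and $(o\,v)$ for each $o$ among $a'$, $b'$, the $u_j$ and the members of $W$.
\item[(L5)] $(u_1\cdots u_h\,v)$ and $(d\,a\,b\,a'\,b'\,W\,x_1\cdots x_h)$.
\end{itemize}
Extend each list to a preference by appending $s$ and then the remaining alternatives. In (L3), put $u_j$ immediately after $s$. The two lists of (L5) partition $A\setminus\{s\}$; extend them to completely reversed preferences. The domain $\D_B$ consists of three groups.
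\begin{itemize}
\item These preferences, and all those obtained from them by moving $s$ upward any number of places.
\item For each $j$, the preference $X_j=(x_j\,a'\,b'\,s\,u_j\cdots)$ obtained from (L3) by swapping the top two alternatives, and the three preferences obtained from $X_j$ by moving $u_j$ upward one, two or three places.
\item Preferences $(s\,t\,\cdots)$ and $(s\,\cdots\,t)$, the latter with $t$ last, for each $t\neq s$; a preference $(s\,a'\,x_j\cdots)$ for each $j$; and the preferences on a shortest sequence of swaps from each preference with peak $s$ named so far to a fixed one of them.
\end{itemize}
All preferences of the third group have peak $s$. The domain has polynomial size and is minimally rich, diverse and connected. For each $t\notin X\cup\{s\}$ it contains a preference $I_t$ with list $(t)$.

\step{2} Let $z\geq0$ solve $Bz=\mathbf1$. Define a symmetric map $g:\D_B^2\to\Delta(A)$ as follows.
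\begin{itemize}
\item If $P$ and $Q$ have the same peak, $g(P,Q)$ selects it.
\item If their peaks are $a$ and $b$, then $g(P,Q)$ gives probability $z_j$ to each $x_j$ that both accept, and the rest to $s$. These indices $j$ lie in one row, so this is a lottery.
\item Otherwise, let $K=(\Acc(P)\cap\Acc(Q))\setminus X$. Then $g(P,Q)$ selects the best alternative in $K$, or $s$ if $K$ is empty.
\end{itemize}
In the last case the voters agree on the best alternative of $K$. To see this, let $|K|\geq2$. If neither preference derives from (L5), then $K=\{a',b'\}$ and both prefer $a'$. If $P$ derives from the first list of (L5), then $Q$ has a list $(u_j\,v)$ and both prefer $u_j$. If $P$ derives from the second, the common best alternative is $a$, $b$ or $a'$, according as the peak of $Q$ is $a$, is $b$, or lies in $\{a'\}\cup X$.

\begin{lemma}
The map $g$ is weakly truthful.
\end{lemma}

\begin{proof}
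Let $U$ be an upper contour set of $P$ containing $r_1(P')$. If $s\in U$, or if $P$ and $Q$ have the same peak, then $g(P,Q)(U)=1$. So assume that $U\subseteq\Acc(P)$ and that the peaks differ.

Suppose first that the peaks of $P$ and $Q$ are $a$ and $b$, in either order. If $P'$ has the same peak as $P$, then
\[
g(P',Q)(U)\leq\sum_{j:\,x_j\in U\cap\Acc(Q)}z_j=g(P,Q)(U).
\]
Otherwise the peak of $P'$ is neither $a$ nor $b$, and $g(P',Q)$ selects $s$ or an alternative outside $X$ that $Q$ accepts. This can lie in $U$ only if it is $w_C$ or $w_C'$ for some row $C$. In that case $U\cap\Acc(Q)$ contains all $x_j$ with $j\in C$, so $g(P,Q)(U)=1$.

For any other pair of peaks, $g(P,Q)(U)=1$ as soon as $U$ contains an alternative outside $X$ that $Q$ accepts. So we need only consider the case where $g(P',Q)$ gives positive probability to some $x_j\in U$. There are two ways in which this can happen.

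First, $P'$ and $Q$ may both have peak $x_j$. Then $Q$ accepts $a'$ and $b'$. As $P$ accepts $x_j$ and has another peak, it ranks $a'$ or $b'$ above $x_j$. So $g(P,Q)(U)=1$.

Second, the peaks of $P'$ and $Q$ may be $a$ and $b$. Then $P$ accepts both $x_j$ and $r_1(P')$, so its peak is $r_1(P')$ or $d$. The former case was treated above. In the latter, $U$ contains the peak of $Q$, so $g(P,Q)(U)=1$.
\end{proof}

It follows that $\frac13\big(\e_{r_1(P)}+\e_{r_1(Q)}+g(P,Q)\big)$ is a rule: a report whose peak is outside $U$ loses $1/3$ through the peak term and gains at most $1/3$ through $g$. This rule gives positive probability to $s$ at $(I_a,I_b)$, so it is not a random dictatorship.

\step{3} Now let $f$ be any two-voter rule on $\D_B$.

\begin{lemma}\label{lem:share}
There is $\alpha\in[0,1]$ such that, for every $P$ with peak $t\neq s$,
\[
f(P,S)=\alpha\e_t+(1-\alpha)\e_s\ \text{ for all } S\in\D_B^s,\qquad f_t(P,Q)\geq\alpha\ \text{ for all }Q\in\D_B.
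\]
The same holds for voter 2, with some $\beta\in[0,1]$.
\end{lemma}

\begin{proof}
The probability of a voter's peak is the same for all her reports with that peak. Against $S=(s\,t\cdots)$, the outcome is supported on $\{s,t\}$ by Lemma \ref{lem:supp}. So there is a number $\alpha_t$ with $f_s(P,S)=1-\alpha_t$ for all $P\in\D_B^t$ and $S\in\D_B^s$.

Suppose that $P\in\D^t_B$ accepts $t'$. Against $S=(s\,t'\cdots)$, voter 1 can report a preference with peak $t'$, so
$\alpha_t\geq f(P,S)(\Acc(P))\geq\alpha_{t'}$.
Draw an arrow from $t$ to $t'$ in this situation. Every alternative other than $s$ can be reached from $v$, and can reach $v$, along arrows. Hence all $\alpha_t$ have a common value $\alpha$.

If $t\notin X$, the conflict $(I_t,S)$ has no compromise. So $f_t(P,S)=f_t(I_t,S)=\alpha$, which gives the first assertion for such $t$.

Let $t=x_j$, and put $\delta(S)=\alpha-f_{x_j}(X_j,S)\geq0$. Besides $X_j=(x_j\,a'\cdots)$, the domain contains $X_j'=(x_j\,u_j\cdots)$. Comparison with the reports $I_{a'}$ and $I_{u_j}$ shows that $f(X_j,S)$ gives probability $\delta(S)$ to $a'$, and $f(X_j',S)$ gives probability $\delta(S)$ to $u_j$. For $S^*=(s\,a'\,x_j\cdots)$, the alternative $u_j$ is not a compromise of $(X_j',S^*)$, so $\delta(S^*)=0$. Voter 2's incentive constraint at $(X_j,S^*)$ for the set $\{s,a'\}$ gives $\delta(S^*)\geq\delta(S)$. Thus $\delta=0$.

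Finally, if $S=(s\cdots t)$ ranks $t$ last, then $f_t(P,Q)\geq f_t(P,S)=\alpha$ for every $Q$.
\end{proof}

By Lemma \ref{lem:share} and unanimity, $\mu=1-\alpha-\beta\geq0$, and
$f(P,Q)-\alpha\e_{r_1(P)}-\beta\e_{r_1(Q)}$
is a nonnegative vector with total mass $\mu$. If $\mu=0$, then $f$ is a random dictatorship.

\step{4} Suppose that $\mu>0$, and let $g(P,Q)$ now denote the last vector divided by $\mu$. Then $g$ is a unanimous and weakly truthful RSCF that selects $s$ whenever some peak is $s$. By \eqref{eq:W},
\begin{equation}\label{eq:acc}
g(P,Q)\ \text{ is supported on }\ \{s\}\cup\big(\Acc(P)\cap\Acc(Q)\big).
\end{equation}
If $Q$ accepts $t\notin X$, comparison with the profile $(I_t,I_t)$ then gives
\begin{equation}\label{eq:single}
g(I_t,Q)=g(Q,I_t)=\e_t .
\end{equation}
Let $P_{(j)}$ and $Q_{(j)}$ be the two preferences of (L1), and put $z_j=g_{x_j}(P_{(j)},Q_{(j)})$. Fix a row $C=\{j_1,\dots,j_k\}$, and put $J_l=\{x_{j_1},\dots,x_{j_l}\}$. In the two claims below, every comparison between profiles follows from \eqref{eq:W} and \eqref{eq:acc}.

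\claim{1} $\sum_{j\in C}z_j\geq1$.

\medskip
Let $P^+$ and $Q^+$ have the two long lists of (L2). By \eqref{eq:single}, voter 1 can obtain $w_C$ against $Q^+$, and voter 2 can obtain $w_C'$ against $P^+$. So $g(P^+,Q^+)$ gives probability one to both $J_k\cup\{w_C\}$ and $J_k\cup\{w_C'\}$, and therefore to $J_k$. For $j\in C$, the upper contour sets $\Acc(P_{(j)})$ and $\Acc(Q_{(j)})$ give
\[
g_{x_j}(P^+,Q^+)\leq g_{x_j}(P_{(j)},Q^+)\leq z_j .
\]
Summing over $C$ proves the claim.

\claim{2} $\sum_{j\in C}z_j\leq1$.

\medskip
For $1\leq l\leq k$, choose $P^l,Q^l\in\D_B$ with lists $(a\,a'\,x_{j_1}\cdots x_{j_l})$ and $(b\,b'\,x_{j_l}\cdots x_{j_1})$. With $j=j_l$, the upper contour sets $\{b,b',x_j\}$ and $\Acc(P^l)$ give
\[
g_{x_j}(P^l,Q^l)\geq g_{x_j}(P^l,Q_{(j)})\geq z_j .
\]
For $l\geq2$, the upper contour sets $\{a,a'\}\cup J_{l-1}$ and $\Acc(Q^l)$ give
\[
g(P^l,Q^l)(J_{l-1})\geq g(P^{l-1},Q^l)(J_{l-1})\geq g(P^{l-1},Q^{l-1})(J_{l-1}).
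\]
By induction, $1\geq g(P^k,Q^k)(J_k)\geq\sum_{j\in C}z_j$.

\medskip
Thus $Bz=\mathbf1$. Together with Step 2, this shows that $\D_B$ is random dictatorial for two voters exactly when the system has no solution. Theorem \ref{thm:ram}(ii) now gives statement (ii).

\step{5} Let the two-voter rule $f$ select only degenerate lotteries. Then $\alpha,\beta,\mu\in\{0,1\}$, and $f$ is a dictatorship unless $\mu=1$. Suppose $\mu=1$, so that $f=g$. By the proof of Claim 1, $f(P^+,Q^+)=\e_{x_j}$ for some $j$. Strategy-proofness for voter 1 gives $f(X_j,Q^+)=\e_{x_j}$. But $f(X_j,I_{b'})=\e_{b'}$ by \eqref{eq:single}, and $Q^+$ ranks $b'$ above $x_j$. So voter 2 can manipulate, a contradiction.

Aswal, Chatterji and Sen (2003) prove that a minimally rich domain is dictatorial as soon as all its deterministic two-voter rules are dictatorships. This gives statement (i). \hfill$\square$

\begin{proof}[Proof of Corollary \ref{cor}]
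The three-voter perturbations of a domain form a cone defined by polynomially many linear constraints. The trivial ones form an explicit subspace. Linear programming tests in polynomial time whether the cone lies in the subspace. By Lemma \ref{lem:pert} and Theorem \ref{thm:ram}(i), this decides the problem.

For hardness, consider a set of propositions, some of them given as facts, together with implications of the form ``$i$ and $j$ imply $k$''. Deciding whether a specified goal is derivable is P-complete (Cook, 1974). Introduce a nonnegative variable $z_i$ for each proposition, and use fresh nonnegative auxiliary variables in each of the following groups of equations:
\begin{itemize}
\item $z_i+\bar z_i=1$ for each proposition, with $z_i=1$ if it is a fact and $\bar z_i=1$ if it is the goal;
\item $z_k+t+t'=1$, $z_i+t+y=1$ and $z_j+t'+y'=1$ for each implication.
\end{itemize}
In any solution, every derivable proposition has value $1$, while the goal has value $0$. If the goal is not derivable, the indicator of the derivable propositions extends to a solution. So the goal is derivable exactly when the corresponding domain $\D_B$ is a random dictatorship domain. Both constructions can be carried out in logarithmic space.
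\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0.1em}
\item Aswal, N., S. Chatterji and A. Sen (2003): ``Dictatorial domains,'' \emph{Economic Theory}, 22, 45--62.
\item Chatterji, S., S. Roy, S. Sadhukhan, A. Sen and H. Zeng (2022): ``Probabilistic fixed ballot rules and hybrid domains,'' \emph{Journal of Mathematical Economics}, 100; arXiv:2105.10677.
\item Chatterji, S., A. Sen and H. Zeng (2014): ``Random dictatorship domains,'' \emph{Games and Economic Behavior}, 86, 212--236.
\item Chatterji, S. and H. Zeng (2023): ``A taxonomy of non-dictatorial unidimensional domains,'' \emph{Games and Economic Behavior}, 137; arXiv:2201.00496.
\item Cook, S. A. (1974): ``An observation on time-storage trade off,'' \emph{Journal of Computer and System Sciences}, 9, 308--316.
\item Farace, G. (2026): ``Rows and columns: Gibbard's theorems on restricted domains,'' arXiv:2612.31716.
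\item Gibbard, A. (1977): ``Manipulation of schemes that mix voting with chance,'' \emph{Econometrica}, 45, 665--681.
\item Itai, A. (1978): ``Two-commodity flow,'' \emph{Journal of the ACM}, 25, 596--611.
\item Kalai, E. and E. Muller (1977): ``Characterization of domains admitting nondictatorial social welfare functions and nonmanipulable voting procedures,'' \emph{Journal of Economic Theory}, 16, 457--469.
\item Peters, H., S. Roy and S. Sadhukhan (2021): ``Unanimous and strategy-proof probabilistic rules for single-peaked preference profiles on graphs,'' \emph{Mathematics of Operations Research}, 46, 811--833.
\item Pycia, M. and M. U. \"Unver (2015): ``Decomposing random mechanisms,'' \emph{Journal of Mathematical Economics}, 61, 21--33.
\item Sato, S. (2013): ``A sufficient condition for the equivalence of strategy-proofness and nonmanipulability by preferences adjacent to the sincere one,'' \emph{Journal of Economic Theory}, 148, 259--278.
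\item Sen, A. (2011): ``The Gibbard random dictatorship theorem: a generalization and a new proof,'' \emph{SERIEs}, 2, 515--527.
\end{list}

\end{document}
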